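# PREDICTION GAMES WITH PRESCRIBED GOOD STRATEGIES

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Let a chooser write an infinite sequence in the four letters $1,i,-1,-i$, and put $\lambda=(3+4i)/5$. A predictor reads as far as he likes, stops, and selects one of five bets on the next two letters $\omega,\omega'$. According to the bet selected, he pays the chooser

$$\pm\mathrm{Re}(\omega'-\lambda\omega),\qquad \pm\mathrm{Im}(\omega'-\lambda\omega),\qquad\text{or}\qquad \mathrm{Re}(\bar\lambda\bar\omega\omega')-\tfrac14 .$$

The rules are finite and rational, and they look only two letters ahead. Can the chooser play optimally with a stationary Markov chain, or with some other mixing process? We shall see that he cannot. Every stationary optimal strategy must keep track, forever and without drift, of an irrational rotation of the circle.

This is one of the prediction games of Blackwell [3], written with four letters in place of two. Blackwell proved that in every such game the chooser has a good (that is, optimal) strategy which is stationary. In his game $(1,0)$ coin tossing is good, and in the bomber-battleship game of Dubins [8] and Isaacs and Karlin [12] a Markov chain is good. Ling [14] found the values of all games on 0's and 1's which look two digits ahead. Matula's thesis [15], which I have not been able to consult, also treats prediction games. We ask the converse of Blackwell's existence question: *what can the rules of a prediction game force a stationary good strategy to be?* For matrix games, the possible sets of good strategies were determined in [4] and [10].

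For Blackwell's games on 0's and 1's, with real payoff matrices, we obtain the following answers.

- Up to affine homeomorphism, the sets of stationary good strategies are exactly the nonempty metrizable Choquet simplices (Theorem 4).
- For every nonempty subshift of entropy less than $\log 2$ there is a game whose stationary good strategies, read through a sliding block code, are exactly the invariant measures of the subshift. If a machine can list the forbidden words, the matrix can be taken to be integral (Theorem 5).
- An invertible measure-preserving transformation can be made a factor of all the stationary good strategies of a game if and only if it is ergodic and either has entropy less than $\log 2$ or is isomorphic to fair coin tossing. If it is ergodic of entropy zero, the stationary good strategy can moreover be made unique (Theorem 6).

We also find a game with an integer matrix in which no good strategy, stationary or not, is computable (Theorem 7). In the other direction, no game can exclude periodic behavior outright: some good strategy, possibly nonstationary, gives positive probability to every initial segment of a periodic sequence (Theorem 2).

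Theorem 5 is an analogue of the simulation theorems of Hochman [11], Durand, Romashchenko and Shen [9], and Aubrun and Sablik [2]. There, finitely many local rules impose a given effective subshift, but at least two dimensions are needed. On a line, finitely many forbidden words always admit a periodic sequence if they admit any sequence. Likewise, conditions on the unconditional probabilities of finitely many words admit a Markov chain if they admit any stationary law. In a prediction game, conditioning on the past does the work of the second dimension.

Two ingredients of our construction have precedents. Promised future expectations serve as state variables, as in the theory of repeated games [1]. Information is protected from averaging by being stored at extreme points of a convex set. Chodil and Kučera [6] used this second device to simulate counter machines, from a given initial state, by formulas of probabilistic temporal logic. A prediction game has no initial state and allows only conjunctions of linear inequalities, and the subshifts here need not be effective. We therefore combine a two-moment code for the whole past with audits begun at random times.

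## II. GENERAL PROPERTIES OF GOOD STRATEGIES

A *$k$-move game* on a finite alphabet $\Omega$ is a finite list of functions $A_j:\Omega^k\to\mathbb R$. If the predictor stops at time $n$ and takes action $j$, he pays $A_j(\omega_{n+1},\dots,\omega_{n+k})$. For $\Omega=\{0,1\}$ these are the games of [3]. A strategy for the chooser is a law $P$ for $\omega_1,\omega_2,\dots$. We write $P(s)$ for the probability that the sequence begins with the word $s$, and $P_s$ for the conditional law of the remainder. We write $E_n$ for expectation given the $\sigma$-field $\mathcal F_n$ of the letters up to time $n$.

Blackwell's Theorems 1–3, whose proofs apply to any finite alphabet, say the following. If $v$ is the value, then $P$ is good if and only if

$$E_nA_j(\omega_{n+1},\dots,\omega_{n+k})\ge v\quad\text{a.s., for all }n\text{ and }j. \tag{1}$$

If $P$ is good and $P(s)>0$, then $P_s$ is good. Finally, some good strategy is stationary.

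We extend stationary strategies to all times $n\in\mathbb Z$. By martingale convergence, (1) still holds when $\mathcal F_n$ contains the infinite past.

Any finite system of conditions $E_nA_j\ge0$ which has a solution defines a game. Adjoin an action with payoff identically $0$. The value is then $0$, and the good strategies are exactly the solutions. An equation counts as two conditions.

**Theorem 1.** *The stationary good strategies form a nonempty closed face of the simplex of stationary laws. They therefore form a metrizable Choquet simplex, whose extreme points are ergodic.*

*Proof:* The set is nonempty, and it is closed and convex by (1). Let $P$ belong to it, and let $Q\le cP$ be stationary. The density $dQ/dP$ is shift-invariant, hence $\mathcal F_0$-measurable up to a null set. Multiplying (1) at $n=0$ by this density shows that $Q$ is good. ∎

Consider now the game of the introduction. Its first two bets are negatives of each other, so $v\le0$. The chooser obtains $0$ by drawing the $\omega_n$ independently with means $\lambda^n/2$, so $v=0$.

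For any stationary good strategy put $Z_n=E_n\omega_{n+1}$. The first four bets give $E_nZ_{n+1}=\lambda Z_n$, whence

$$E|Z_{n+1}-\lambda Z_n|^2=E|Z_{n+1}|^2-E|Z_n|^2=0 .$$

The fifth bet then gives $|Z_n|^2\ge\frac14$. Thus $Z_0$ is a nonzero eigenfunction of the shift with eigenvalue $\lambda$. Since $\lambda$ is not an algebraic integer, it is not a root of unity. So the strategy is neither mixing nor a function of a finite Markov chain.

The next theorem limits what can be forced on nonstationary strategies.

**Theorem 2.** *Every prediction game has a good strategy which gives positive probability to all the initial segments of some periodic sequence.*

*Proof:* Let $\pi(P)$ be the law of the first $k-1$ letters under $P$. Suppose that $P$ and $Q$ are good, that $P(s)>0$, and that $\pi(Q)=\pi(P_s)$. Then replacing $P_s$ by $Q$ leaves $P$ good, because the conditions (1) at times before $|s|$ involve at most $k-1$ letters after $s$.

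The sets $K_w=\{\pi(P_w):P\text{ good},\ P(w)>0\}$ are convex, and $K_{sw}\subset K_w$. Fix a stationary good $P^*$. Among nonempty words with $P^*(w)>0$, choose one for which $K_w$ has least dimension. By recurrence, $P^*(wsw)>0$ for some $s$. Then $K_{wsw}$ has the same dimension as $K_w$, so it contains a relative interior point $\pi(P_{wsw})$ of $K_w$.

Let $Q$ be good with $Q(wt)>0$. For some $\varepsilon>0$ and some good $Q'$,

$$\pi(P_{wsw})=\pi\big(\varepsilon Q_w+(1-\varepsilon)Q'_w\big).$$

Replacing $P_{wsw}$ by this mixture gives a good strategy under which $wswt$ has positive probability. By induction, each word $(ws)^nw$ has positive probability under some good $P^{(n)}$. Take $\sum_{n\ge1}2^{-n}P^{(n)}$. ∎

## III. THE GAME $G(X)$

Let $\Sigma=\{0,\dots,q-1\}$, and let $X\subset\Sigma^{\mathbb Z}$ be a *subshift*, that is, a closed shift-invariant set, assumed nonempty. A word is *forbidden* if it occurs in no point of $X$, and *allowed* otherwise. We call $X$ *effective* if a machine can list its forbidden words. By compactness, it is enough that some list of words defining $X$ can be so produced.

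We shall construct a two-move game in which the chooser writes $x_n\in\Sigma$ together with some auxiliary letters. One of these is a fair coin. Each 0 of the coin starts an audit, which continues as long as the coin shows 1. The audit tests, one at a time, infinitely many inequalities describing $X$. Since every finite part of an audit has positive probability, the chooser must be prepared to pass all of it.

Put $b=2q$ and

$$z_n(x)=\sum_{i\ge1}x_{n+1-i}\,b^{-i}\in[0,\tfrac12].$$

Two such expansions which first differ in place $i$ differ in value by at least $b^{-i}/2$. Let $C\subset[0,1]^2$ be the convex hull of the compact set $\{(z_0(x),z_0(x)^2):x\in X\}$.

An *instruction* is either the symbol $\#$ or a vector in $\{-1,0,1\}^3$. A block $\sigma_1\cdots\sigma_l$ of vectors stands for the affine function

$$U\mapsto\sum_{i=1}^l2^{-i}\,\sigma_i\cdot(1,U),\qquad U\in\mathbb R^2 .$$

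Every affine function with integer coefficients has a positive multiple of this form. Take one block for each such function which is strictly positive on $C$. The *program* of $X$ is a sequence $\#\beta_1\#\beta_2\#\cdots$ of these blocks in which each occurs infinitely often. A point lies in $C$ if and only if all the functions in the program are nonnegative there.

If $X$ is effective, the program can be taken to be computable. Indeed, a word of length $n$, placed at times $1-n,\dots,0$, confines $z_0$ to a rational interval of length $b^{-n}$. By compactness, an integer quadratic is positive on $z_0(X)$ if and only if, for some $n$, it is positive on the intervals of all words of length $n$ which avoid the first $n$ forbidden words. For each $n$ this can be decided.

We first need a way of recognizing a program by affine operations.

**Lemma 1.** *There are a finite alphabet $\Theta$, each letter of which is labelled either by an instruction or as idle, rational affine maps $L_a$ $(a\in\Theta)$ of a space $\mathbb R^r$, and a continuous map $\varphi:\Theta^{\mathbb N}\to\mathbb R^r$, with the following properties.*

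*(i) $L_{t_1}\cdots L_{t_m}\xi\to\varphi(t)$ as $m\to\infty$, uniformly for $t\in\Theta^{\mathbb N}$ and bounded $\xi$.*

*(ii) For every infinite sequence $\sigma$ of instructions there is a $\tau=\tau_1\tau_2\cdots$ whose non-idle labels spell $\sigma$, and an affine function $\Lambda$ such that $\Lambda(\varphi(t))\ge0$ for all $t$, with equality exactly when $t=\tau$. If $\sigma$ is computable, $\Lambda$ can be taken rational.*

*Proof:* Fix a universal Turing machine with a two-way tape and labelled states. We arrange that, from a suitable finite initial configuration, the non-idle labels of its successive states spell any prescribed computable sequence of instructions.

Let $\Theta$ consist of the tape symbols, the tape symbols marked with a state, and a separator $\|$. A marked symbol has the label of its state, and all other letters are idle. The next content of a cell is a function $F$ of the present contents of that cell and its two neighbors. Extend $F$ arbitrarily to all triples of letters.

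Define a transducer whose memory is a pair $(a_1,a_2)$ of letters, and let $\square$ be the blank.

- On reading $a\ne\|$, it writes $F(a_1,a_2,a)$ and changes its memory to $(a_2,a)$.
- On reading $\|$, it writes $F(a_1,a_2,\square)\,F(a_2,\square,\square)\,\|$ and changes its memory to $(\square,\square)$.

Let $J_\alpha t$ be its output on input $t$ with initial memory $\alpha$, and let $J=J_{(\square,\square)}$. Let $w_0,w_1,\dots$ be successive configurations of the machine, each written one cell longer at both ends than its predecessor. Then $\tau=w_0\|w_1\|\cdots$ satisfies $\tau=w_0\|J\tau$. It is the only solution, since the first $m$ letters of $t$ determine more than $m$ letters of $w_0\|Jt$.

Number the letters $0,\dots,p-1$. The map $\mathrm{val}(t)=\sum t_i(2p)^{-i}$ is one-to-one. Let $\psi(t)$ be the vector with coordinates $\mathrm{val}(t)$ and $\mathrm{val}(J_\alpha t)$ for all $\alpha$. Each letter read produces at least one letter of output. Hence $\psi(at)=c_a+B_a\psi(t)$, where $c_a,B_a$ are rational and $B_a$ has norm at most $\frac12$ for the maximum norm. Put $\varphi=(\psi,\psi\psi^{\mathsf T})$ and

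$$L_a(\eta,M)=\big(c_a+B_a\eta,\ \ c_ac_a^{\mathsf T}+c_a\eta^{\mathsf T}B_a^{\mathsf T}+B_a\eta c_a^{\mathsf T}+B_aMB_a^{\mathsf T}\big).$$

A composition of $m$ of these maps has the same form, with a matrix $B$ of norm at most $2^{-m}$ and a vector $c$ which tends uniformly to $\psi(t)$. This proves (i).

The square of an affine function of $\psi$ is an affine function of $\varphi$. For computable $\sigma$ take $\tau$ as above and

$$\Lambda(\varphi(t))=\big(\mathrm{val}(t)-\mathrm{val}(w_0\|Jt)\big)^2 .$$

For any other $\sigma$, take any $\tau$ with the required labels, and $\Lambda(\varphi(t))=(\mathrm{val}(t)-\mathrm{val}(\tau))^2$. ∎

Apply Lemma 1 to the program of $X$, and let $\tau_0$ be a letter of $\Theta$ fixed once for all. For $a\in\Theta$, $U\in\mathbb R^2$ and $S\in\mathbb R$, define

$$H_a(U,S)=\begin{cases}S&\text{if }a\text{ is idle},\\ 0&\text{if }a\text{ has label }\#,\\ \frac12\big(\sigma\cdot(1,U)+S\big)&\text{if }a\text{ has a vector label }\sigma.\end{cases}$$

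Since $\#$ occurs infinitely often, the recursion

$$f_i(U)=H_{\tau_{i+1}}\big(U,f_{i+1}(U)\big),\qquad i\ge0,$$

has a unique solution, and $|f_i|\le3$ on $C$. If $i\ge1$ and $\tau_i$ has label $\#$, then $f_i$ is the function of the block that follows.

Let $Y$ be the set of vertices of a rational simplex in $\mathbb R^{5+r}$ containing $[0,1]^4\times[-3,3]\times\varphi(\Theta^{\mathbb N})$. The letters of our game are

$$\omega_n=(x_n,u_n,t_n,y_n)\in\Sigma\times\Gamma,\qquad \Gamma=\{0,1\}\times\Theta\times Y .$$

Note that $\Gamma$ depends neither on $X$ nor on $q$. For any strategy write

$$\rho_n=E_ny_{n+1}=(V_n,U_n,S_n,\Phi_n)\in\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R^r,\qquad V_n=(Z_n,W_n).$$

Here $V$ is intended to encode the past of $x$, and $U$ is the copy of $V$ under audit. The number $S$ is the promised result of the current test, and $\Phi$ is the promised remainder of the program.

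With primes denoting time $n+1$ and unprimed symbols time $n$, the conditions of $G(X)$ are:

$$E_n[2u']=1,\qquad E_n[(2u'-1)y']=0,\qquad E_n\big[(1-u')\mathbf 1\{t'\ne\tau_0\}\big]=0; \tag{2}$$

$$E_n[2u'L_{t'}\Phi']=\Phi,\qquad E_n[(1-u')\Lambda(\Phi')]\le0; \tag{3}$$

$$E_n[2(1-u')U']=V,\qquad E_n[2u'U']=U; \tag{4}$$

$$E_n[2u'H_{t'}(U',S')]=S,\qquad E_n\big[u'\mathbf 1\{t'\text{ has label }\#\}S'\big]\ge0; \tag{5}$$

$$E_n[bZ'-x']=Z,\qquad E_n[b^2W'-2bx'Z'+x'^2]=W. \tag{6}$$

For fixed $\omega_{n+1}$, every expression here is affine in $\rho_n$ and $\rho_{n+1}$, with constant coefficients for $\rho_n$. We may therefore replace $\rho_n$ by $y_{n+1}$ and $\rho_{n+1}$ by $y_{n+2}$ under $E_n$. So (2)–(6) form a finite system of two-move conditions $E_nA_j\ge0$. For given $q$, only the payoff involving $\Lambda$ depends on $X$, and all the other payoffs are rational.

Say that time $n$ has *age* $i$ if $u_{n-i}=0$ and $u_{n-i+1}=\dots=u_n=1$.

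**Lemma 2.** *Under any solution of (2)–(5), one-sided or stationary two-sided, almost surely $V_n\in C$ for every $n$. Moreover, at every time $n$ of age $i$,*

$$t_n=\tau_i,\qquad \Phi_n=\varphi(\tau_{i+1}\tau_{i+2}\cdots),\qquad U_n\in C,\qquad S_n=f_i(U_n).$$

*Proof:* For bounded $\mathcal F_{n+m}$-measurable $\xi$ put

$$\tilde E_n\xi=E_n[2^mu_{n+1}\cdots u_{n+m}\,\xi].$$

By (2), this is unchanged when $m$ is increased. Also $\tilde E_n1=1$ and $\tilde E_n\tilde E_{n+1}=\tilde E_n$. Iterating the first part of (3) gives

$$\Phi_n=\tilde E_n\big[L_{t_{n+1}}\cdots L_{t_{n+m}}\Phi_{n+m}\big]. \tag{7}$$

Let $\kappa_j>0$ be the minimum of $\Lambda\circ\varphi$ on the compact set of sequences which do not begin with $\tau_1\cdots\tau_j$. Apply $\Lambda$ to (7) and let $m\to\infty$. By Lemma 1,

$$\Lambda(\Phi_n)\ge\kappa_j\,\tilde E_n\mathbf 1\{t_{n+1}\cdots t_{n+j}\ne\tau_1\cdots\tau_j\}\ge0 .$$

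The second part of (3), at time $n-1$, now shows that $\Lambda(\Phi_n)=0$ on $\{u_n=0\}$. Hence the letter $t$ at any time of age $j\ge1$ is $\tau_j$. For age $0$ this is the last part of (2).

Now work on the event that $n$ has age $i$. Under $\tilde E_n$ we may replace $t_{n+m}$ by $\tau_{i+m}$. Letting $m\to\infty$ in (7) then gives the formula for $\Phi_n$.

By (4), $\tilde E_nU_{n+m}=U_n$. By (5), the quantities $s_m=\tilde E_nS_{n+m}$ satisfy

$$s_m=H_{\tau_{i+m+1}}(U_n,s_{m+1}),$$

and $s_m\ge0$ whenever $m\ge1$ and $\tau_{i+m}$ has label $\#$. Thus $s_m=f_{i+m}(U_n)$, and in particular $S_n=f_i(U_n)$. Every block of the program recurs, so all the functions of the program are nonnegative at $U_n$. That is, $U_n\in C$.

Finally, the first part of (4) expresses $V_n$ as an average of values of $U_{n+1}$ at age $0$. Hence $V_n\in C$. ∎

**Theorem 3.** *For every nonempty subshift $X\subset\Sigma^{\mathbb Z}$, the two-move game $G(X)$ on $\Sigma\times\Gamma$ has value $0$. Its payoffs can be taken rational if $X$ is effective. It has the following properties.*

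*(a) Under every good strategy, the probability that $x_{m+1}x_{m+2}\cdots$ contains a forbidden word is at most $(2q)^{-2m}$.*

*(b) The laws of $x$ under the stationary good strategies are exactly the invariant measures on $X$.*

*(c) An invariant measure of entropy zero arises from exactly one stationary good strategy.*

*Proof:* We first exhibit solutions. Draw $x$ from an invariant measure $\mu$ on $X$, and let $(u_n)_{n\in\mathbb Z}$ be independent fair coins, independent of $x$. At a time $n$ of age $i$ put $t_n=\tau_i$, and define $\rho_n^*$ by

$$V_n=(z_n(x),z_n(x)^2),\quad U_n=V_{n-i-1},\quad S_n=f_i(U_n),\quad \Phi_n=\varphi(\tau_{i+1}\tau_{i+2}\cdots). \tag{8}$$

Given $x$ and $u$, draw the $y_{n+1}$ independently, each from the unique law on $Y$ with mean $\rho_n^*$. Call the resulting stationary law $P^\mu$.

Condition on all of $x$ and on the letters up to time $n$. Then $u_{n+1}$ is fair, and $y_{n+1}$ is independent of it with mean $\rho^*_n$. If $u_{n+1}=0$, the new age is $0$, $U'=V$, and $\Lambda(\Phi')=0$. If $u_{n+1}=1$, the new age is $i+1$, and

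$$U'=U,\qquad L_{t'}\Phi'=\Phi,\qquad H_{t'}(U',S')=S .$$

In this case also $S'\ge0$ if $t'$ has label $\#$, because $U'\in C$. Finally, $bz_{n+1}(x)-x_{n+1}=z_n(x)$.

So (2)–(6) hold with $\rho^*$ in place of $\rho$ under this finer conditioning. Every two-move payoff therefore has nonnegative expectation under the finer conditioning, and hence also given $\mathcal F_n$. Thus the value is $0$ and $P^\mu$ is good.

(a) For any good strategy put

$$\zeta_n=\sum_{j=1}^nx_jb^{\,j-n-1},\qquad D_n=W_n-2\zeta_nZ_n+\zeta_n^2 .$$

Since $b\zeta'=x'+\zeta$, we have

$$b^2D'=(b^2W'-2bx'Z'+x'^2)-2\zeta(bZ'-x')+\zeta^2 .$$

Hence (6) gives

$$E_n[b^2D_{n+1}]=D_n. \tag{9}$$

By Lemma 2, $V_n\in C$, so $D_n$ is an average of numbers $(z_0(\tilde x)-\zeta_n)^2$ with $\tilde x\in X$. Thus $D_n\ge0$ and $D_0\le\frac14$, and (9) yields $ED_n\le b^{-2n}/4$.

If $x_{m+1}\cdots x_n$ is forbidden, the expansion of $\zeta_n$ differs from that of every $z_0(\tilde x)$ within the first $n-m$ places. Then $D_n\ge b^{-2(n-m)}/4$. By Markov's inequality this event has probability at most $b^{-2m}$. Let $n\to\infty$.

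(b) By (a) and stationarity, forbidden words have probability zero under a stationary good strategy. Conversely, $P^\mu$ gives $x$ the law $\mu$.

(c) Let $P$ be a two-sided stationary good strategy. Define $D_n$ as before, with $z_n(x)$ in place of $\zeta_n$. Then (9) holds again, and stationarity forces $ED_n=0$. Now

$$D_n=(W_n-Z_n^2)+(Z_n-z_n(x))^2,$$

and both terms are nonnegative. Therefore $V_n=(z_n(x),z_n(x)^2)$, which is an extreme point of $C$.

An average of points of $C$ can equal an extreme point only if almost all of them equal it. So (4), Lemma 2 and induction on the age give $U_n=V_{n-i-1}$ at age $i$. With Lemma 2, this shows that $t_n$ and $\rho_n$ are the same functions of $x$ and $u$ as in (8).

By (2), the coins after time $n$ are independent and fair, and independent of $\mathcal F_n$. Also by (2), $y_{n+1}$ has mean $\rho_n$ given $\mathcal F_n$ and $u_{n+1}$. This mean determines its conditional law, because $Y$ is affinely independent.

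Suppose now that the law $\mu$ of $x$ has entropy zero. Then all of $x$ is $\mathcal F_n$-measurable, up to null sets, for every $n$. Hence $u$ is independent of $x$. The coins after time $n+1$ are independent of $\mathcal F_{n+1}$. So, given $x$, $u$ and all the earlier $y$'s, the letter $y_{n+1}$ has the law on $Y$ with mean $\rho_n^*$. This says that $P=P^\mu$. ∎

If $X$ has no periodic points, Theorem 2 shows that no game can replace the bound in (a) by $0$, for any $m$.

## IV. GAMES ON 0's AND 1's

Fix $\ell\ge2$ and $g\ge1$, and put $N=(g+1)\ell+1$. There are $2^{g(\ell-1)}$ binary words of length $N$ of the form

$$1^\ell\,0\,w_1\,0\,w_2\,0\cdots w_g\,0,\qquad |w_i|=\ell-1 .$$

In a concatenation of such words, $1^\ell$ occurs only at the beginnings of the words.

Let $G$ be a two-move game of value $0$ on an alphabet $\Omega$ with $|\Omega|\le2^{g(\ell-1)}$. Assign distinct codewords of this form to its letters, and define a game $\hat G$ on 0's and 1's as follows.

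- One action pays $0$ if the next $3N$ digits occur in some concatenation of codewords, and $-1$ otherwise.
- For each action $A_j$ of $G$ there is an action which pays $A_j(\omega,\omega')$ if the next $2N$ digits are the codewords of $\omega,\omega'$, and $0$ if they are not a pair of codewords.

**Lemma 3.** *The game $\hat G$ has value $0$. Under a good strategy for $\hat G$, the sequence almost surely consists of $d<N$ digits followed by codewords, and given $d$ the decoded sequence is good for $G$. Coding, followed by a uniformly random shift in $\{0,\dots,N-1\}$, is an affine homeomorphism from the stationary good strategies of $G$ onto those of $\hat G$.*

*Proof:* The first action shows that the value is at most $0$. A coded good strategy of $G$ satisfies (1) with $v=0$. At times divisible by $N$ its conditions are those of $G$, and at other times all payoffs vanish. So the value is $0$, and coded good strategies, their shifts, and mixtures of these are good.

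Under any good strategy of $\hat G$, the first action forces every window of length $3N$ to occur in a concatenation of codewords. The first window contains a codeword beginning after $d<N$ digits, and any window beginning with $1^\ell$ consists of three codewords. This gives the asserted form, with $d$ determined by the first window.

The payoffs derived from $G$ vanish at time $n$ unless $n\equiv d\pmod N$. So (1) for $\hat G$ at the times $d,d+N,\dots$ implies (1) for the decoded sequence given $d$.

If the strategy is stationary, then $d$ is uniform, the decoded law given $d=0$ is stationary, and the strategy is the average of the $N$ shifts of its coding. The correspondence is therefore a continuous affine bijection between compact sets. ∎

**Theorem 4.** *A compact convex set is affinely homeomorphic to the set of stationary good strategies of a prediction game on 0's and 1's if and only if it is a nonempty metrizable Choquet simplex.*

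*Proof:* Necessity is Theorem 1. For sufficiency we use a theorem of Cecchi Bernales and Donoso [5, Theorem 1.4], which sharpens one of Downarowicz [7]. It implies that every such simplex is affinely homeomorphic to the set of invariant measures of a subshift $X$ having $o(n^2)$ allowed words of length $n$.

All these measures have entropy zero. By Theorem 3(b) and (c), passing to the law of $x$ is a continuous affine bijection from the stationary good strategies of $G(X)$ onto them. Apply Lemma 3. ∎

**Theorem 5.** *Let $X$ be a nonempty subshift of topological entropy less than $\log2$. There are a prediction game on 0's and 1's and a sliding block code under which the images of the stationary good strategies are exactly the invariant measures on $X$. If $X$ is effective, the payoffs can be taken to be integers.*

*Proof:* Choose $\ell$ so that the entropy is less than $(1-1/\ell)\log2$. Since $\Gamma$ is fixed, for large $g$ the set $\Sigma'$ of allowed words of length $N$ satisfies $|\Sigma'|\,|\Gamma|\le2^{g(\ell-1)}$.

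Let $X'$ be the subshift on $\Sigma'$ obtained by reading the points of $X$ in consecutive blocks of length $N$. It is effective if $X$ is. Take the game $\hat G(X')$, clearing denominators in the effective case.

Each codeword occupies $N$ positions and names a word of $\Sigma'$. The sliding block code writes that word in those positions. By Theorem 3(b) and Lemma 3, the images of the stationary good strategies are the averages of the $N$ shifts of those measures on $X$ which are invariant under the $N$th power of the shift. These averages are exactly the invariant measures. ∎

**Theorem 6.** *Let $R$ be an invertible measure-preserving transformation of a standard probability space. There is a prediction game on 0's and 1's all of whose stationary good strategies have $R$ as a factor if and only if $R$ is ergodic and either has entropy less than $\log 2$ or is isomorphic to fair coin tossing. If $R$ is ergodic of entropy zero, the game can be chosen to have exactly one stationary good strategy.*

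*Proof:* Suppose that such a game exists. By Theorem 1 it has an ergodic stationary good strategy $P$. So $R$ is ergodic, with entropy $h\le\log2$. If $h=\log2$, then $P$ is fair coin tossing. By Ornstein's theorems [17], a factor of a Bernoulli shift which has the same entropy is isomorphic to it.

Conversely, fair coin tossing is the only good strategy in the one-move game with payoffs $\pm(2\omega-1)$.

Now let $R$ be ergodic with $h<\log2$, and call its measure $\nu$. Choose $\ell$ with $h<(1-1/\ell)\log2$. Then choose $g$ so large that $q=\lfloor e^{Nh}\rfloor+1$ satisfies $q|\Gamma|\le2^{g(\ell-1)}$. Let $B$ be one of the finitely many ergodic components of $R^N$. The restriction of $R^N$ to $B$ has entropy $Nh<\log q$.

By Krieger's theorem [13], an ergodic transformation of entropy less than $\log q$ is isomorphic to a subshift on $q$ letters with a unique invariant measure. (On a finite space, use a periodic orbit.) Let $X$ be such a subshift for $R^N$ on $B$. By Theorem 3(b), every stationary good strategy of $G(X)$ has a factor map $F$ onto $(B,R^N)$.

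By Lemma 3, a stationary good strategy of $\hat G(X)$ is a tower of height $N$ over such a strategy. The map $(\omega,j)\mapsto R^jF(\omega)$, $0\le j<N$, carries the tower transformation to $R$. The image measure is invariant and absolutely continuous with respect to $\nu$, so it equals $\nu$. Thus $R$ is a factor.

If $h=0$, uniqueness follows from Theorem 3(c) and Lemma 3. ∎

## V. NONEXISTENCE OF COMPUTABLE GOOD STRATEGIES

Call a strategy $P$ *computable* if a machine, given $s$ and $n$, can find $P(s)$ to within $2^{-n}$.

**Theorem 7.** *There is a prediction game on 0's and 1's with an integer matrix in which no good strategy is computable.*

*Proof:* We use a diagonal construction and the following result of Miller [16]. If a set $\mathcal W$ of nonempty binary words satisfies $\sum_{w\in\mathcal W}c^{|w|}\le2c-1$ for some $c\in(\frac12,1]$, then some infinite sequence avoids $\mathcal W$.

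For each $e\ge1$, put into $\mathcal W$ the first binary word of length at least $e+7$ which the $e$th machine lists, if there is one. Since $\sum_{e\ge1}(3/4)^{e+7}<\frac12$, the set $\mathcal W$ defines a nonempty effective subshift $X\subset\{0,1\}^{\mathbb Z}$. By construction, no machine lists an infinite set consisting entirely of allowed words.

Take $\hat G(X)$ and clear denominators. Suppose that it has a computable good strategy. Condition on a value of $d$ which has positive probability, and decode. By Lemma 3 we obtain a good strategy $P$ for $G(X)$, and it is computable because $d$ is determined by the first $3N$ digits.

For each $n\ge1$, some word $w$ of length $n$ has $P(x_{n+1}\cdots x_{2n}=w)\ge2^{-n}$. A machine can therefore find a word of length $n$ for which this probability exceeds $2^{-n-1}$. By Theorem 3(a), the corresponding probability for a forbidden word is at most $16^{-n}\le 2^{-n-1}$. The machine thus lists allowed words of every length, which is impossible. ∎
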